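\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{defi}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\bbX}{\mathbb{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\EQ}{\mathcal{E}_{\mathbb{Q}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rad}{\mathsf{Rad}}
\newcommand{\Err}{\mathsf{Err}}
\newcommand{\comp}{\mathfrak{c}}
\newcommand{\fCT}{\hat f_{\mathsf{CT}}}
\newcommand{\fDR}{\hat f_{\mathsf{DR}}}
\newcommand{\rp}[2]{\langle #1,#2\rangle_{\downarrow}}
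\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Learning bounds for doubly-robust covariate shift adaptation:\\ the optimal remainder is a rearranged product}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learner facing covariate shift often holds two black-box pilot estimates, $\hat\rho$ of the covariate density ratio $\rho^*$ and $\hat f_0$ of the regression function $f^*$. For well-specified classes, Lee and Ma \cite{LM} bounded the excess target risk of the doubly-robust (DR) estimator by the product of the two $L^2$-errors, plus terms of order at least $n^{-1/2}$ in each sample size. It has remained unclear how small the dependence on the pilots can be made.

This paper identifies the optimal dependence. (i) For an arbitrary bounded and possibly misspecified class, we prove a high-probability oracle inequality with leading constant one and fast rates. Its remainder is at most the integral of the product of the \emph{decreasing rearrangements} of $(\sqrt{\hat\rho}-\sqrt{\rho^*})^2$ and $(\hat f_0-f^*)^2$. This integral never exceeds twice the product of the $L^2$-errors, and it yields third- and fourth-order bounds although $\rho^*$ is bounded neither above nor below. The estimator needs no target sample and no knowledge of either error. (ii) For finite classes, we prove a lower bound with the same remainder for every pair of error distributions and every level of misspecification, the well-specified case included. We also show that the DR estimator does not attain this remainder, and that no estimator can dispense with the rearrangement.
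\end{abstract}

\section{Introduction}

Predictors are often trained on one population and used on another. Under \emph{covariate shift} \cite{Shi}, the two populations have different covariate distributions but the same regression function. The learner sees labeled source data and unlabeled target covariates, and is judged by its risk on the target.

Importance weighting corrects for the shift, but it inherits the error of the estimated density ratio $\hat\rho$. The \emph{doubly-robust (DR) estimator} of Kato, Matsui and Inokuchi \cite{Kato} reduces this sensitivity with the help of a pilot regression $\hat f_0$. Lee and Ma \cite[Theorem 4.1]{LM} analyzed it in finite samples. If a bounded class $\F$ contains $f^*$ and the pilots are bounded, they show that with probability at least $1-\delta$,
\begin{equation}\label{eq:LM}
\EQ(\fDR)\lesssim \Err_\rho\,\Err_f+\mathcal R^{\bbP_X}_{n_\bbP}(\F^*)+\mathcal R^{\bbQ_X}_{n_\bbQ}(\F^*)+\sqrt{\frac{\log(3/\delta)}{n_\bbP}}+\sqrt{\frac{\log(3/\delta)}{n_\bbQ}} .
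\end{equation}
Here $\Err_\rho:=\|\hat\rho-\rho^*\|_2$ and $\Err_f:=\|\hat f_0-f^*\|_2$ are measured under the source distribution, $\mathcal R(\F^*)$ is the Rademacher complexity of $\F-f^*$, and the constant depends on the bounds on the pilots.

For averages such as treatment effects, a product of errors is the best possible remainder \cite{BKW,JS}. We show that prediction behaves differently. Put
\begin{equation}\label{eq:HU}
H:=\big(\sqrt{\hat\rho}-\sqrt{\rho^*}\big)^2,\qquad U:=(\hat f_0-f^*)^2,\qquad \rp HU:=\int_0^1H^\downarrow(s)\,U^\downarrow(s)\,ds,
\end{equation}
where $\downarrow$ denotes decreasing rearrangement under the source distribution. Our contributions are the following.
\begin{enumerate}[label=(\roman*)]
\item \textbf{A structure-agnostic bound below the product.} We construct an estimator whose excess target risk is at most a constant times the sum of $\rp HU$ and a fast complexity term (Theorem \ref{thm:upper}). It requires neither $f^*\in\F$ nor target covariates. Since
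\[
\rp HU\le\|\hat\rho-\rho^*\|_2\,\|\hat f_0-f^*\|_4^2\le2\,\Err_\rho\,\Err_f ,
\]
the guarantee implies the rate in \eqref{eq:LM}, and it can be smaller by a power of the sample size.
\item \textbf{Optimality for every pair of error distributions.} We determine the minimax excess risk over classes of $M$ functions, jointly in $H^\downarrow$, $U^\downarrow$, the misspecification, the bound on $\hat\rho$ and both sample sizes (Theorem \ref{thm:minimax}). The bounds agree up to absolute constants once $\log M\ge\log n_\bbP\log\log n_\bbP$. The DR estimator does not attain them (Proposition \ref{prop:DR}). No estimator can replace $\rp HU$ by the smaller quantity $\E_\bbP[HU]$ (Proposition \ref{prop:pointwise}).
\end{enumerate}

\subsection{Related works}

\paragraph{Covariate shift.}
Importance weighting for misspecified models goes back to \cite{Shi}, and \cite{CMM} gives learning bounds for it. Kernel regression is treated in \cite{MPW}, and in \cite{LFSG} with an estimated unbounded ratio. The TILT method \cite{YW} avoids ratio estimation by penalizing an auxiliary function on the target sample. Its oracle inequality concerns a regularized version of the target risk and involves the approximation error of the auxiliary class. Multicalibration \cite{HKRR} allows inference on a target population without using target samples during training \cite{Kim}.

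\paragraph{Doubly-robust (DR) estimation.}
DR corrections for covariate shift appear in \cite{RPS,Kato,LM}. Apart from \eqref{eq:LM}, the closest bounds come from orthogonal statistical learning. Foster and Syrgkanis \cite{FS} obtain fast rates with higher-order nuisance terms under curvature conditions. For $M$ candidate models of a treatment effect, Lan and Syrgkanis \cite{LS} obtain $\log M/n$ plus a mean squared bias, which they bound by a squared product of $L^4$-errors. In our problem the curvature comes from the target distribution, so the analogous squared bias is $\E_\bbP[(\hat\rho-\rho^*)^2U/\rho^*]$. It can be infinite without a lower bound on $\rho^*$. Theorem \ref{thm:upper} recovers the fourth-order norm bound when $\rho^*$ is bounded below, and it remains valid when it is not.

\paragraph{Structure-agnostic estimation.}
This framework was introduced in \cite{BKW} and applied to treatment effects in \cite{JS}. Recent works \cite{GYCF,Gu,HS} refine the product rate for finite-dimensional parameters by separating the approximation error of a black-box learner from its stochastic error. We study the learning of a function, and describe each pilot by the whole distribution of its error.

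\paragraph{Sources of the techniques.}
Updating a pilot regression by a weighted fit is the principle of targeted learning \cite{vdLR}. Our fitting step is a midpoint variant of Audibert's star algorithm \cite{Aud,LRS,KRV}, and our complexity measure follows the partitioning argument of \cite{RST}. Testing a correction on its level sets is borrowed from calibration \cite{HKRR,vdLLC}. A correction to a black-box predictor is accepted on held-out data in \cite{Zhou}, and a scalar DR correction is clipped in \cite{TCR}. The lower bounds use hidden random signs, as in \cite{Robins,BKW}, and Assouad's method \cite{Tsy}. What is new is the combination of weight-dependent clipping with level-set tests, which controls the whole distribution of the error and leads to the rearranged product.

\section{Problem formulation}

Let $\bbP$ and $\bbQ$ be the source and target distributions on $\bbX\times\mathbb R$, with covariate marginals $\bbP_X$ and $\bbQ_X$.

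\begin{assumption}[Covariate shift model]\label{as:shift}\normalfont
There is a function $f^*$ with $f^*(x)=\E_\bbP[Y\mid X=x]=\E_\bbQ[Y\mid X=x]$, and $\bbQ_X\ll\bbP_X$.
\end{assumption}

\paragraph{Observational data.}
The learner receives $n:=n_\bbP$ independent draws from $\bbP$ and, independently, $n_\bbQ\ge0$ independent draws from $\bbQ_X$. Their empirical measures are $\widehat\bbP$ and $\widehat\bbQ_X$.

\paragraph{Risk and excess risk.}
For a nonempty class $\F$ and any predictor $f$, let
\[
\mathcal R_\bbQ(f):=\E_\bbQ\big[\{Y-f(X)\}^2\big],\qquad \EQ(f):=\mathcal R_\bbQ(f)-\inf_{f'\in\F}\mathcal R_\bbQ(f').
\]
The goal is to make $\EQ$ small with high probability. As is usual in aggregation, the output may lie outside $\F$. Corollary \ref{cor:proper} gives an output in $\F$ under the assumptions of \cite{LM}.

\paragraph{Covariate density ratio and notation.}
Let $\rho^*:=d\bbQ_X/d\bbP_X$. The symbols $\E$ and $\|\cdot\|_p$ refer to $\bbP$. When they are applied to a fitted function, the training data are held fixed. From now on, $\lesssim$ and $C$ denote absolute constants. We assume that $\F$ is pointwise separable and that the empirical minimizers below exist and are measurable.

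\section{Doubly-robust covariate shift adaptation by clipping and testing}\label{sec:est}

The DR estimator $\fDR$ minimizes over $\F$ the criterion
\begin{equation}\label{eq:DR}
\widehat\bbP\Big[\hat\rho\,\big\{(Y-f)^2-(\hat f_0-f)^2\big\}\Big]+\widehat\bbQ_X\big[(\hat f_0-f)^2\big].
\end{equation}
The first average is affine in $f$. Its slope is weighted by $\hat\rho$, whereas the curvature of the criterion is weighted by $\rho^*$. Where $\hat\rho\gg\rho^*$, a small pilot error can therefore be amplified into a large one. We instead correct the pilot by a weighted least-squares fit, and control the size of the correction.

Fix $\delta\in(0,1)$ and $n\ge4$. Take four disjoint folds of size $m:=\lfloor n/4\rfloor$ from the source sample, and set
\[
\ell:=\log\frac{6(\log_2n)^2}{\delta},\qquad\eta:=\frac\ell m,\qquad K:=\Big\lceil\log_2\frac2\eta\Big\rceil,\qquad\omega:=K\eta .
\]
We assume $\eta\le1$ throughout. Then $1\le K\le\log_2n$ and $2^{1-K}\le\eta$.

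\paragraph{The correction step.}
The inputs are a predictor $f_0:\bbX\to[-1,1]$, a number $b>0$, a weight $w:\bbX\to[0,b]$, and two folds with empirical measures $\bbP_m$ and $\bbP'_m$. Write $Z:=Y-f_0(X)$ and $b_j:=2^{1-j}b$, and partition $\bbX$ into
\[
W_j:=\{b_j/2<w\le b_j\},\quad j\in[K],\qquad W_0:=\{w\le2^{-K}b\}.
\]
\begin{enumerate}[label=(S\arabic*)]
\item \textbf{Clip.} A \emph{pattern} is a function $\tau$ that vanishes on $W_0$ and equals a constant $\tau_j\in\{2,1,\frac12,\dots,2^{1-K}\}$ on each $W_j$, $j\in[K]$. With $[z]_t:=\max\{-t,\min\{z,t\}\}$, let
\[
\G:=\big\{[f-f_0]_\tau:\ f\in\F,\ \tau\text{ a pattern}\big\}.
\]
\item \textbf{Fit.} With $\widehat L(g):=\bbP_m[w(Z-g)^2]$, compute
\[
g_1\in\argmin_{g\in\G}\widehat L(g),\qquad g_2\in\argmin_{g\in\G}\widehat L\Big(\frac{g_1+g}2\Big),\qquad a:=\frac{3g_1+g_2}4 .
\]
\item \textbf{Test.} For $j,k\in[K]$, \emph{accept} the cell $A_{jk}:=W_j\cap\{2^{1-k}<|a|\le2^{2-k}\}$ if
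\[
\bbP'_m\big[\one_{A_{jk}}\,w\,a\,(Z-a/4)\big]\ge22\,b_j\eta .
\]
Let $v:=a$ on the accepted cells and $v:=0$ elsewhere.
\end{enumerate}
The output is $\mathsf{Corr}(f_0,w,b):=f_0+v$. Since $f_0+[f-f_0]_\tau$ lies between $f_0$ and $f$, the output takes values in $[-1,1]$ whenever the members of $\F$ do.

The \emph{clip-and-test estimator} applies this step twice, first on folds 1--2 and then on folds 3--4. Given an upper bound $B$ on $\hat\rho$, it is
\begin{equation}\label{eq:CT}
\hat f_1:=\mathsf{Corr}(\hat f_0,1,1),\qquad\fCT:=\mathsf{Corr}(\hat f_1,\hat\rho,B).
\end{equation}

\paragraph{Structure-agnostic estimation.}
As in \cite{LM}, the pilots are fixed functions, for instance fitted on independent data. The estimator \eqref{eq:CT} uses no information on their accuracy.

\section{Structure-agnostic learning bounds}\label{sec:upper}

\subsection{Assumptions}

\begin{assumption}[Uniform boundedness]\label{as:bdd}\normalfont
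Every $f\in\F$ takes values in $[-1,1]$, and $|Y|\le1$ almost surely under $\bbP$ and $\bbQ$.
\end{assumption}

\begin{assumption}[Bounded pilots]\label{as:pilot}\normalfont
We have $0\le\hat\rho\le B$ for a known $B\ge1$, and $|\hat f_0|\le1$.
\end{assumption}

\begin{rmk}\normalfont
The condition on $\hat f_0$ costs nothing, because truncation to $[-1,1]$ reduces $U$ pointwise. These are thus the assumptions of \cite[Theorem 4.1]{LM}, without the requirement $f^*\in\F$. We measure misspecification by $\alpha:=\inf_{f\in\F}\|f-f^*\|_2^2$.
\end{rmk}

\subsection{Rearrangement and Rademacher complexity guarantees}

\begin{defi}[Rearranged product]\normalfont
For integrable $V,V':\bbX\to\mathbb R_+$ and $s\in[0,1]$, let
\[
V^\downarrow(s):=\inf\{t\ge0:\bbP_X(V>t)\le s\},\qquad T_V(s):=\int_0^sV^\downarrow,\qquad\rp V{V'}:=\int_0^1V^\downarrow (V')^\downarrow .
\]
A \emph{profile} is a nonnegative, nonincreasing, integrable function on $(0,1)$. For profiles $\varphi,\psi$ and $t\ge0$, let
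\[
\psi_t(s):=\psi(s)\,\one\Big\{\int_0^s\psi\le t\Big\},\qquad\Lambda(\varphi,\psi;t):=\int_0^1\varphi\,\psi_t .
\]
With $H$ and $U$ as in \eqref{eq:HU}, we write $\Lambda(t):=\Lambda(H^\downarrow,U^\downarrow;t)$. Note that $\Lambda(t)\le\rp HU$.
\end{defi}

In words, $\Lambda(t)$ pairs the largest values of $H$ with the largest values of $U$, and stops once a total squared regression error of $t$ has been used.

\begin{defi}[Partitioned Rademacher complexity]\normalfont
For a class $\mathcal Z$ of functions of an observation, let $\Rad_n(\mathcal Z):=\E\sup_{\zeta\in\mathcal Z}\frac1n\sum_{i=1}^n\sigma_i\zeta(X_i,Y_i)$, with independent uniform signs $\sigma_i$. For $w:\bbX\to[0,b]$, let
\[
\comp_n(w,b):=\inf\Big\{\frac{b\log N}n+\max_{c\in[N]}\Rad_n(w\F_c)\ :\ N\ge1,\ \F=\F_1\cup\dots\cup\F_N\Big\},
\]
where $w\F_c:=\{wf:f\in\F_c\}$ and the sets $\F_c$ are nonempty and pointwise separable.
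\end{defi}

\begin{thm}[Structure-agnostic upper bound]\label{thm:upper}
Under Assumptions \ref{as:shift}--\ref{as:pilot}, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\EQ(\fCT)\lesssim\Lambda\big(\alpha+\comp_n(1,1)+\omega\big)+\min\Big\{\comp_n(\hat\rho,B)+B\omega,\ \rp{\hat\rho}U\Big\}.
\end{equation}
In particular, $\EQ(\fCT)\lesssim\rp HU+\comp_n(\hat\rho,B)+B\omega$.
\end{thm}

\noindent The proof is in Appendix \ref{app:upper}. The confidence term satisfies
\begin{equation}\label{eq:omega}
\omega\lesssim\min\Big\{\frac{\ell\log n}n,\ \sqrt{\frac{\log(3/\delta)}n}\Big\}.
\end{equation}
For the second bound, use $\omega\lesssim\sqrt\eta$ if $\ell\le2\log(1/\delta)$, and the first bound otherwise. The theorem has three main implications.

\begin{enumerate}[label=(I\arabic*)]
\item \textbf{The bound is never worse than \eqref{eq:LM}.} Since $H\le|\hat\rho-\rho^*|$ and $U\le4$, the Cauchy--Schwarz inequality gives
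\[
\Lambda(t)\le2\,\Err_\rho\min\{\Err_f,\sqrt t\}.
\]
The choice $N=1$ and the contraction principle give $\comp_n(\hat\rho,B)\le B\,\mathcal R_n^{\bbP_X}(\F^*)$. Together with \eqref{eq:omega}, this recovers \eqref{eq:LM} up to a constant, without its two target terms and without assuming $f^*\in\F$.

\item \textbf{Higher-order remainders need no overlap.} H\"older's inequality gives, simultaneously for all $p,q\in[2,\infty]$ with $1/p+1/q=1/2$,
\begin{equation}\label{eq:holder}
\rp HU\le\big\|\sqrt{\hat\rho}-\sqrt{\rho^*}\big\|_p^2\,\|\hat f_0-f^*\|_q^2,\qquad\rp HU\le\|\hat\rho-\rho^*\|_2\,\|\hat f_0-f^*\|_4^2 .
\end{equation}
If $\|\hat\rho-\rho^*\|_2\le n^{-\beta_1}$ and $\|\hat f_0-f^*\|_4\le n^{-\beta_2}$, the guaranteed exponent of the remainder rises from $\beta_1+\beta_2$ to $\beta_1+2\beta_2$. If $\hat\rho+\rho^*\ge c>0$, then $H\le(\hat\rho-\rho^*)^2/c$, and we obtain the fourth-order term $c^{-1}\|\hat\rho-\rho^*\|_4^2\|\hat f_0-f^*\|_4^2$.

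\item \textbf{The complexity term is fast.} If $|\F|=M$, covering by singletons gives $\comp_n(w,b)\le b\log M/n$. If $\F$ has sup-norm metric entropy $\mathcal H$ and $\E w\lesssim1$, covering by balls and Dudley's entropy integral give
\[
\comp_n(w,b)\lesssim\inf_{\gamma>0}\Big\{\frac{b\,\mathcal H(\gamma)}n+\sqrt{\frac bn}\int_0^\gamma\sqrt{\mathcal H(z)}\,dz\Big\}.
\]
This is $O(bd\log n/n)$ for bounded Lipschitz families with $d$ parameters, and $O((b/n)^{2/(2+p)})$ if $\mathcal H(\gamma)=O(\gamma^{-p})$ with $p<2$. In contrast, \eqref{eq:LM} is never below $n^{-1/2}$.
\end{enumerate}

In the setting of \cite{LM}, the target sample can be used to return to $\F$. Let $\comp^\bbQ_{n_\bbQ}$ denote $\comp_{n_\bbQ}(1,1)$ computed under $\bbQ_X$. It is at most $\mathcal R^{\bbQ_X}_{n_\bbQ}(\F^*)$.

\begin{cor}[Proper estimation]\label{cor:proper}
Suppose in addition that $f^*\in\F$ and $n_\bbQ\ge1$, and let $\tilde f\in\argmin_{f\in\F}\widehat\bbQ_X[(f-\fCT)^2]$. With probability at least $1-2\delta$, the bound \eqref{eq:main} holds for $\tilde f$ after adding $\comp^\bbQ_{n_\bbQ}+\log(3/\delta)/n_\bbQ$ to its right-hand side.
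\end{cor}

\subsection{An illustration with a one-parameter linear model}

A sharper analysis of the DR estimator could not give Theorem \ref{thm:upper}. Let $\bbP_X$ be uniform on $\{0,1\}$, let $Y=0$, and let $\F=\{x\mapsto\theta x:|\theta|\le1\}$. For $\varepsilon_1,\varepsilon_2\in(0,1]$, put $q:=\varepsilon_1\varepsilon_2$ and
\[
\rho^*(1)=q,\qquad\hat\rho(1)=q+\varepsilon_1,\qquad\hat\rho(0)=\rho^*(0)=2-q,\qquad\hat f_0(x)=-\varepsilon_2x .
\]

\begin{prop}\label{prop:DR}
In this well-specified model, $\EQ(\fDR)\to\Err_\rho\Err_f=\varepsilon_1\varepsilon_2/2$ almost surely as $n,n_\bbQ\to\infty$, whereas $\rp HU\le\varepsilon_1\varepsilon_2^2/2$.
\end{prop}

\noindent Corollary \ref{cor:proper} and Proposition \ref{prop:DR} are proved in Appendices \ref{app:proper} and \ref{app:DR}.

\begin{rmk}\normalfont
Theorem 5.1 of \cite{LM} states an $O(1/n_\bbP+1/n_\bbQ)$ bound for $\fDR$ in smooth well-specified parametric models, for arbitrary bounded pilots. We do not use it as a benchmark, because it needs an additional bias term. Take $\bbP=\bbQ$ with $X$ uniform on $\{\pm1\}$ and $Y=0$. Let $f(x;\theta)=\theta\in[-1,1]$, $\hat\rho(x)=1+x/2$ and $\hat f_0(x)=-x/2$. The criterion \eqref{eq:DR} is a strictly convex quadratic for every sample, and the hypotheses of that theorem hold. Its unconstrained minimizer is $\widehat\bbQ_X[\hat f_0]-\widehat\bbP[\hat\rho\hat f_0]$, which tends to $1/4$. Hence $\EQ(\fDR)\to1/16$.
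\end{rmk}

\section{Minimax optimality: finite classes}\label{sec:lower}

We now show that Theorem \ref{thm:upper} makes the best possible use of the distributions of the two pilot errors.

\paragraph{The model.}
Fix $B\ge1$, $M\ge2$, $\alpha_0\ge0$, and profiles $\varphi,\psi$ with $\int_0^1\varphi\le2$ and $\psi\le1$. The condition on $\varphi$ reflects the fact that $\E H\le2$ whenever $\E\hat\rho\le1$. Let $\mathcal P$ consist of all problems $(\bbX,\F,\bbP,\bbQ,\hat\rho,\hat f_0)$ that satisfy Assumptions \ref{as:shift}--\ref{as:pilot} and
\[
|\F|\le M,\qquad\alpha\le\alpha_0,\qquad H^\downarrow\le\varphi\ \text{ a.e.},\qquad U^\downarrow\le\psi\ \text{ a.e.}
\]
An estimator may be randomized, and its output may lie outside $\F$. It may use both samples, $\bbX$, $\F$, $\bbP_X$, the pilots and all parameters of $\mathcal P$. The minimax excess risk is
\[
\mathfrak M:=\inf\big\{r\ge0:\text{some estimator has }\Pr\{\EQ(\hat f)>r\}\le1/10\text{ on every problem in }\mathcal P\big\}.
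\]

\begin{thm}[Minimax excess risk]\label{thm:minimax}
Define
\[
r(z):=\Lambda\Big(\varphi,\psi;\ \alpha_0+\frac zn\Big)+B\min\Big\{\frac zn,\ \int_0^{1/B}\psi\Big\}.
\]
For all $n\ge32$ and $n_\bbQ\ge0$,
\[
r(\log M)\ \lesssim\ \mathfrak M\ \lesssim\ r(\log M+\log n\log\log n),
\]
and $\fCT$ attains the upper bound. In particular, $\mathfrak M\asymp r(\log M)$ if $\log M\ge\log n\log\log n$.
\end{thm}

\paragraph{Interpretations \& key implications.}
The proof is in Appendix \ref{app:minimax}.
\begin{itemize}
\item \emph{Arbitrary misspecification.} If $\alpha_0\ge\int_0^1\psi$, the optimal remainder is the full integral $\int_0^1\varphi\psi$. Two functions suffice to force it, at all sample sizes, even with $\rho^*\ge1/2$.
\item \emph{Well-specified classes.} The case $\alpha_0=0$ is the setting of \cite{LM}. There the optimal remainder is the same integral, truncated where the squared regression error reaches $\log M/n$.
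\item \emph{Adaptivity.} One estimator attains the rate for all $(\varphi,\psi,\alpha_0)$. Given the pilots, further target covariates do not improve it.
\end{itemize}

The Hardy--Littlewood inequality gives $\E[HU]\le\rp HU$, so one might hope to profit when the two pilots err in different places. In general this is impossible.

\begin{prop}[The rearrangement is necessary]\label{prop:pointwise}
Let $1/\varepsilon\ge2$ be an integer, and let $n,n_\bbQ$ be arbitrary. For every estimator, there is a problem satisfying Assumptions \ref{as:shift}--\ref{as:pilot} with $|\F|=2$, $\hat\rho\equiv1$ and $\E[HU]\le\varepsilon^2$ on which $\Pr\{\EQ(\hat f)\ge\varepsilon/128\}\ge1/64$.
\end{prop}

\noindent The proof is in Appendix \ref{app:pointwise}.

\section{Discussion}

For prediction under covariate shift, the cost of two imperfect pilots is a rearranged product of the squared Hellinger error of the weights and the squared regression error. The product of $L^2$-errors in \cite{LM} is an upper bound on this cost, and it can be far from tight. The optimal cost is attained from the source sample alone.

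Some questions remain. Theorem \ref{thm:minimax} is a worst case over classes of a given size, so particular classes may admit smaller remainders. For very small classes it leaves a factor of at most $\log n\log\log n$. Our comparison with the DR estimator concerns guarantees: on particular problems, such as those where the two errors have disjoint supports, the DR estimator may do better. Finally, step (S2) searches over $(K+1)^K$ patterns, and we have not addressed its computational cost.

\appendix

\section{Preliminary facts}

The first lemma collects classical properties of rearrangements \cite[Chapter 2]{BS}.

\begin{lemma}\label{lem:rearr}
Let $V,V'\ge0$ be integrable.
\begin{enumerate}[label=(\roman*)]
\item (Hardy--Littlewood) $\E[VV']\le\rp V{V'}$. In particular, $\E[V\one_A]\le T_V(\bbP_X(A))$.
\item $T_V(s)=\inf_{t\ge0}\{ts+\E(V-t)_+\}$. Hence $T_{V+V'}\le T_V+T_{V'}$, and $T_{\E[V\mid\mathcal S]}\le T_V$ for every $\sigma$-field $\mathcal S$.
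\item (Hardy) If $\chi,\chi'\ge0$ and $\int_0^s\chi\le\int_0^s\chi'$ for all $s\in[0,1]$, then $\int_0^1\varphi\chi\le\int_0^1\varphi\chi'$ for every profile $\varphi$.
\end{enumerate}
\end{lemma}

\noindent We will use the identity
\begin{equation}\label{eq:trunc}
\int_0^s\psi_t=\min\Big\{\int_0^s\psi,\ t\Big\}.
\end{equation}
Together with part (iii), it shows that $\Lambda(\varphi,\psi;t)$ is nondecreasing in all three arguments and subadditive in $t$, and that $\Lambda(\varphi,\psi;ct)\le c\Lambda(\varphi,\psi;t)$ for $c\ge1$.

\begin{lemma}[Contraction principle {\cite[Lemma 26.9]{SSBD}}]\label{lem:contr}
If $\phi_1,\dots,\phi_m$ are $L$-Lipschitz and $T\subseteq\mathbb R^m$ is bounded, then $\E_\sigma\sup_{t\in T}\sum_i\sigma_i\phi_i(t_i)\le L\,\E_\sigma\sup_{t\in T}\sum_i\sigma_it_i$.
\end{lemma}

\begin{lemma}[Bernstein's and Bousquet's inequalities \cite{BLM,Bou}]\label{lem:conc}
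Let $\bbP_m$ be the empirical measure of $m$ independent draws from $\bbP$. Let $\mathcal Z$ be a pointwise separable class with $|\zeta|\le\beta$ and $\E\zeta^2\le\nu$ for all $\zeta\in\mathcal Z$, and let $y>0$.
\begin{enumerate}[label=(\roman*)]
\item For fixed $\zeta\in\mathcal Z$, with probability at least $1-2e^{-y}$, $|(\bbP_m-\bbP)\zeta|\le\sqrt{2\nu y/m}+4\beta y/(3m)$.
\item With probability at least $1-e^{-y}$, $S:=\sup_{\zeta\in\mathcal Z}(\bbP-\bbP_m)\zeta$ satisfies
\[
S\le\E S+\sqrt{\frac{2y(\nu+4\beta\,\E S)}m}+\frac{2\beta y}{3m}\le4\,\Rad_m(\mathcal Z)+\sqrt{\frac{2\nu y}m}+\frac{3\beta y}m .
\]
\end{enumerate}
\end{lemma}

\noindent The last step uses $\sqrt{8\beta y\,\E S/m}\le\E S+2\beta y/m$ and the symmetrization bound $\E S\le2\Rad_m(\mathcal Z)$. Peeling gives the following standard consequence.

\begin{lemma}\label{lem:peel}
Suppose that $|\zeta|\le\beta$ and $\E\zeta^2\le\beta V(\zeta)$ for all $\zeta\in\mathcal Z$. For $\theta\in(0,1]$ and $x\ge1$, with probability at least $1-e^{-x}$,
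\[
(\bbP-\bbP_m)\zeta\le\theta V(\zeta)+4\,\Rad_m(\mathcal Z)+\frac{16\beta x}{\theta m}\qquad\text{for all }\zeta\in\mathcal Z .
\]
\end{lemma}

\begin{proof}
Let $r:=16\beta x/(\theta^2m)$. For each integer $k\ge1$, apply Lemma \ref{lem:conc}(ii) to the subclass $\{V\le kr\}$, with $\nu=\beta kr$ and $y=2kx$. The supremum over this subclass is at most
\[
4\Rad_m(\mathcal Z)+k\big(2\sqrt{\beta rx/m}+6\beta x/m\big)\le4\Rad_m(\mathcal Z)+k\theta r .
\]
The failure probabilities sum to $\sum_{k\ge1}e^{-2kx}\le e^{-x}$. Given $\zeta$, take the least $k\ge1$ with $V(\zeta)\le kr$, so that $kr\le V(\zeta)+r$.
\end{proof}

\section{Proofs for Section \ref{sec:upper}}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We first study one correction step with fixed inputs $(f_0,w,b)$. In addition to the notation of Section \ref{sec:est}, let
\[
u:=f^*-f_0,\qquad\|g\|_w^2:=\E[wg^2],\qquad L(g):=\|u-g\|_w^2 .
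\]
Note that $\E[Z\mid X]=u(X)$ and $|u|\le2$. The next three lemmas are proved in Appendix \ref{app:aux}. The first says that the fit beats any fixed member of $\G$ by a quadratic margin.

\begin{lemma}\label{lem:fit}
For each fixed $g\in\G$, with probability at least $1-e^{-\ell}$,
\[
L(a)-L(g)+\tfrac1{10}\|a-g\|_w^2\le C\{\comp_n(w,b)+b\omega\}.
\]
\end{lemma}

\noindent The second says that testing preserves such a margin, and that it makes $v^2$ no more concentrated than a multiple of $u^2$.

\begin{lemma}\label{lem:test}
With probability at least $1-2K^2e^{-\ell}$,
\[
L(v)-L(a)+\tfrac14\|v-a\|_w^2\le180\,b\omega\qquad\text{and}\qquad T_{v^2}\le512\,T_{u^2}\ \text{ on }[0,1].
\]
\end{lemma}

\noindent The third is deterministic. It spends the margin to pass from $w$ to another weight $\rho$.

\begin{lemma}\label{lem:transfer}
Let $\rho\ge0$ be integrable, and put $H_{w,\rho}:=(\sqrt w-\sqrt\rho)^2$. There is a pattern $\tau$, not depending on the two folds, with the following property. For every $f\in\F$ and every bounded $v$, the function $g:=[f-f_0]_\tau$ satisfies
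\[
\E\big[\rho\{(u-v)^2-(f-f^*)^2\}\big]\le L(v)-L(g)+\tfrac1{20}\|v-g\|_w^2+C\big\{\E[H_{w,\rho}v^2]+\rp{H_{w,\rho}}{u^2}+b\eta\big\}.
\]
\end{lemma}

\paragraph{One correction step.}
Fix $\rho$, and choose $f\in\F$ that minimizes $\E[\rho(f-f^*)^2]$ to within $b\eta$. Let $g\in\G$ be the nonrandom function given by Lemma \ref{lem:transfer}. The events of Lemmas \ref{lem:fit} and \ref{lem:test} hold together with probability at least $1-3K^2e^{-\ell}\ge1-\delta/2$. On their intersection, the inequality $\|v-g\|_w^2\le2\|v-a\|_w^2+2\|a-g\|_w^2$ gives
\[
L(v)-L(g)+\tfrac1{20}\|v-g\|_w^2\le C\{\comp_n(w,b)+b\omega\}.
\]
Lemma \ref{lem:rearr}(i) and (iii) give $\E[H_{w,\rho}v^2]\le512\rp{H_{w,\rho}}{u^2}$, and part (ii) gives $T_{(u-v)^2}\le2T_{u^2}+2T_{v^2}$. Hence, with probability at least $1-\delta/2$, the output $f_+:=f_0+v$ satisfies
\begin{align}
T_{(f_+-f^*)^2}&\le1026\,T_{(f_0-f^*)^2},\label{eq:step1}\\
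\E[\rho(f_+-f^*)^2]-\inf_{f\in\F}\E[\rho(f-f^*)^2]&\le C\big\{\rp{H_{w,\rho}}{(f_0-f^*)^2}+\comp_n(w,b)+b\omega\big\}.\label{eq:step2}
\end{align}

\paragraph{Combining the two steps.}
Let $U_1:=(\hat f_1-f^*)^2$, $U_2:=(\fCT-f^*)^2$ and $t:=\alpha+\comp_n(1,1)+\omega$. For the first step, take $\rho=w=1$, so that $H_{w,\rho}=0$. Then \eqref{eq:step2} gives $\E U_1\lesssim t$. Since $T_{U_1}\le\E U_1$, we obtain from \eqref{eq:step1} that $T_{U_1}\lesssim\min\{T_U,t\}$. By \eqref{eq:trunc} and Lemma \ref{lem:rearr}(iii),
\begin{equation}\label{eq:U1}
\rp H{U_1}\lesssim\Lambda(t),\qquad\rp{\hat\rho}{U_1}\lesssim\rp{\hat\rho}U .
\end{equation}
For the second step, condition on folds 1--2 and take $w=\hat\rho$ and $\rho=\rho^*$. The left-hand side of \eqref{eq:step2} is then $\EQ(\fCT)$, so
\[
\EQ(\fCT)\lesssim\Lambda(t)+\comp_n(\hat\rho,B)+B\omega .
\]
On the same event, $T_{U_2}\le1026\,T_{U_1}$. Using $\rho^*\le2H+2\hat\rho$, Lemma \ref{lem:rearr} and \eqref{eq:U1}, we also get
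\[
\EQ(\fCT)\le\E[\rho^*U_2]\le2\rp H{U_2}+2\rp{\hat\rho}{U_2}\lesssim\Lambda(t)+\rp{\hat\rho}U .
\]
A union bound over the two steps proves \eqref{eq:main}. \qed

\subsection{Proof of Corollary \ref{cor:proper}}\label{app:proper}

Condition on the source sample. Let $x:=\log(3/\delta)$ and $\zeta_f:=(f-f^*)^2$. For $|f|\le1$ we have $0\le\zeta_f\le4$, $\bbQ_X\zeta_f=\EQ(f)$ and $\bbQ_X\zeta_f^2\le4\EQ(f)$.

Take a cover $\F_1,\dots,\F_N$ that attains $\comp^\bbQ_{n_\bbQ}$ to within $1/n_\bbQ$. By Lemma \ref{lem:contr}, the Rademacher complexity of $\{\zeta_f:f\in\F_c\}$ is at most four times that of $\F_c$. Apply Lemma \ref{lem:peel} under $\bbQ_X$ to each of these classes, with $\beta=4$, $V(\zeta_f)=\EQ(f)$, $\theta=1/2$ and confidence parameter $x+\log N$. With probability at least $1-\delta/3$,
\[
\EQ(\tilde f)\le2\,\widehat\bbQ_X\zeta_{\tilde f}+C\big(\comp^\bbQ_{n_\bbQ}+x/n_\bbQ\big).
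\]
Since $f^*\in\F$, the definition of $\tilde f$ and the triangle inequality give $\widehat\bbQ_X\zeta_{\tilde f}\le4\,\widehat\bbQ_X\zeta_{\fCT}$. By Lemma \ref{lem:conc}(i), $\widehat\bbQ_X\zeta_{\fCT}\le2\EQ(\fCT)+Cx/n_\bbQ$ with probability at least $1-2\delta/3$. Theorem \ref{thm:upper} finishes the proof. \qed

\subsection{Proof of Proposition \ref{prop:DR}}\label{app:DR}

Let $\hat p$ and $\hat q$ be the frequencies of $x=1$ in the source and target samples. Up to a constant, \eqref{eq:DR} equals $-2\hat p(q+\varepsilon_1)\varepsilon_2\theta+\hat q(\theta+\varepsilon_2)^2$. Almost surely $\hat p\to1/2$ and $\hat q\to q/2$, so the unconstrained minimizer tends to $(q+\varepsilon_1)\varepsilon_2/q-\varepsilon_2=1$. So does its projection onto $[-1,1]$, and thus $\EQ(\fDR)\to q/2$. Finally, $\Err_\rho=\varepsilon_1/\sqrt2$, $\Err_f=\varepsilon_2/\sqrt2$, $H(x)\le\varepsilon_1x$ and $U(x)=\varepsilon_2^2x$. \qed

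\section{Proofs for Section \ref{sec:lower}}

\subsection{Proof of Theorem \ref{thm:minimax}}\label{app:minimax}

Integrals without limits are over $(0,1)$.

\paragraph{Upper bound.}
Apply Theorem \ref{thm:upper} with $\delta=1/10$. For $n\ge32$ we have $\eta\le1$ and $\omega\lesssim\log n\log\log n/n$. Also $\comp_n(w,b)\le b\log M/n$ and $\Lambda(t)\le\Lambda(\varphi,\psi;t)$. Finally, $\E\hat\rho\le2\E\rho^*+2\E H\le6$, so $T_{\hat\rho}(s)\le6\min\{Bs,1\}$. Lemma \ref{lem:rearr}(iii) then gives $\rp{\hat\rho}U\le6B\int_0^{1/B}\psi$. The upper bound follows from the properties of $\Lambda$ listed after \eqref{eq:trunc}.

\medskip
For the lower bound, we use two constructions. In both, $\hat f_0=0$, and $Y\in\{\pm1\}$ has conditional mean $f^*$. The covariate has a coordinate $s$ that is uniform on $(0,1)$ under $\bbP$. The pointwise bounds $H\le\varphi(s)$ and $U\le\psi(s)$ therefore imply the constraints on $H^\downarrow$ and $U^\downarrow$.

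\paragraph{First construction: hidden signs.}
Let $\chi:=\psi_{\alpha_0}/2$ and $\Gamma:=\frac1{16}\int\varphi\chi=\Lambda(\varphi,\psi;\alpha_0)/32$. We show that $\mathfrak M\ge\Gamma/2$, and may assume $\Gamma>0$. Define functions $y,D,h$ of $s$ and a constant $\lambda$ by
\[
y:=\frac{\sqrt\varphi}2,\qquad D:=(1+y)^2-1,\qquad h:=\frac{D\sqrt\chi}{2+D},\qquad\lambda:=\Big(1+\frac12\int D\Big)^{-1}.
\]
Since $\int D=\int\sqrt\varphi+\frac14\int\varphi\le\sqrt2+\frac12<2$, we have $\lambda\in[1/2,1]$.

Let $X=(s,k,e)$ be uniform on $(0,1)\times[J]\times\{\pm1\}$, where $J$ is large. Let $\F:=\{h,-h\}$ and $\hat\rho\equiv\lambda$. For $\theta\in\{\pm1\}$ and $\xi\in\{\pm1\}^J$, set
\[
f^*:=\xi_ke\sqrt{\chi(s)},\qquad\rho^*:=\lambda\big(1+D(s)\one\{\xi_ke=\theta\}\big).
\]
Then $\E[\rho^*\mid k]=1$, $H\le y^2\le\varphi$, $U=\chi\le\psi$ and $\alpha=\int(\chi+h^2)\le2\int\chi\le\alpha_0$. All these problems therefore belong to $\mathcal P$.

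Truncation to $[-1,1]$ can only reduce the risk, so consider a predictor $f$ with $|f|\le1$. Comparing it with $\theta h\in\F$ gives
\[
\EQ(f)\ge\frac1J\sum_{k=1}^JG_k(\theta,\xi_k),\qquad G_k(\theta,\xi_k):=\E\big[\rho^*\{(f-f^*)^2-(\theta h-f^*)^2\}\,\big|\,k\big]\in[-4,4].
\]
Fix $(s,k,e)$ and average over the four values of $(\theta,\xi_k)$. With $\bar\rho:=\lambda(1+D/2)$, the averages of $\rho^*$, $\rho^*f^*$ and $\theta\rho^*f^*$ are $\bar\rho$, $0$ and $\bar\rho h$. The integrand of $G_k$ thus has average
\[
\bar\rho\,(f^2+h^2)\ge\frac{\lambda\chi D^2}{2(2+D)}\ge\frac{\lambda\chi y^2}2\ge\frac{\varphi\chi}{16},
\]
where we used $D=y(2+y)$ and $2+D\le(2+y)^2$. Consequently there is a sign $\theta_0=\theta_0(f)$ with
\begin{equation}\label{eq:theta0}
\frac1J\sum_{k=1}^J\frac{G_k(\theta_0,1)+G_k(\theta_0,-1)}2\ge\Gamma .
\end{equation}

Now draw $(\theta,\xi)$ uniformly, and let $\bar n:=n+n_\bbQ$. The index $k$ is uniform under both $\bbP$ and $\bbQ$, so the $\bar n$ observed indices are distinct with probability at least $1-\bar n^2/J$. Condition on such data and on the randomness of the estimator, which fixes its output $f$.

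Each observation involves its own sign $\xi_k$. Averaged over that sign, the likelihood factor $(1+Yf^*)/2$ of a source observation becomes $1/2$, and the factor $\rho^*$ of a target observation becomes $\bar\rho(s)$. Neither depends on $\theta$, so $\theta=\theta_0(f)$ has posterior probability $1/2$.

Given also $\theta$ and the signs at the observed indices, the other signs are independent and uniform. If $\theta=\theta_0(f)$, then by \eqref{eq:theta0} the average $J^{-1}\sum_kG_k$ has conditional mean at least $\Gamma-8\bar n/J$ and conditional variance at most $16/J$. By Chebyshev's inequality, there is a $J$ depending only on $\bar n$ and $\Gamma$ such that every estimator has $\Pr\{\EQ(\hat f)\ge\Gamma/2\}\ge1/3$ under the prior. Therefore
\begin{equation}\label{eq:low1}
\mathfrak M\ge\Lambda(\varphi,\psi;\alpha_0)/64 .
\end{equation}

\paragraph{Second construction: a well-specified hypercube.}
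Let $d:=\lfloor\log_2M\rfloor$. Let $\rho$ be a probability density on $(0,1)$, and let $0\le\chi\le\psi$ satisfy $\int\chi\le d/n$. Take $X=(s,k)$ uniform on $(0,1)\times[d]$, and set
\[
\rho^*:=\rho(s),\qquad\F:=\big\{f_\xi:=\xi_k\sqrt{\chi(s)}/4\ :\ \xi\in\{\pm1\}^d\big\},\qquad f^*:=f_\xi,
\]
with $\xi$ uniform. Then $\alpha=0$ and $U\le\psi$. The target sample carries no information on $\xi$, and neither will $\hat\rho$.

The Kullback--Leibler divergence between random signs with means $\mu$ and $-\mu$ is $\mu\log\frac{1+\mu}{1-\mu}\le3\mu^2$ for $|\mu|\le1/4$. Flipping one coordinate of $\xi$ thus gives a divergence of at most $3n\int\chi/(16d)\le3/16$ between the laws of the data. By Pinsker's inequality, their total variation distance is at most $1/2$. Hence every estimate of $\xi_k$ errs with probability at least $1/4$.

Let $\hat\xi_k$ be the sign for which $\hat\xi_k\sqrt\chi/4$ is closest to $\hat f$ in $L^2(\bbQ_X)$ on the $k$th block. Each wrong sign contributes at least $\int\rho\chi/(16d)$ to $\EQ(\hat f)$. The fraction of wrong signs has mean at least $1/4$, so it is at least $1/8$ with probability at least $1/7$. It follows that
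\[
\mathfrak M\ge\frac1{128}\int\rho\chi,
\]
provided that we can choose $0\le\hat\rho\le B$ with $H\le\varphi$. We make two such choices.
\begin{itemize}
\item Let $\hat\rho\equiv\lambda':=(1+\frac12\int\varphi)^{-1}\in[1/2,1]$, $\rho:=\lambda'(1+\varphi/2)$ and $\chi:=\psi_{d/n}$. Then $H\le|\hat\rho-\rho|\le\varphi$ and $\rho\ge\varphi/4$. This gives $\mathfrak M\ge\Lambda(\varphi,\psi;d/n)/512$.
\item Let $\hat\rho=\rho:=B\one\{s<1/B\}$. Let $\chi$ be the multiple of $\psi\one\{s<1/B\}$ whose integral is $\min\{d/n,\int_0^{1/B}\psi\}$. Then $H=0$, and $\mathfrak M\ge\frac B{128}\min\{d/n,\int_0^{1/B}\psi\}$.
\end{itemize}
Combine these two bounds with \eqref{eq:low1}, the subadditivity of $\Lambda$ in $t$, and $\log M\le2d$. This gives $\mathfrak M\gtrsim r(\log M)$. \qed

\subsection{Proof of Proposition \ref{prop:pointwise}}\label{app:pointwise}

Let $\bbX:=\{\circ\}\cup\bbX'$ with $\bbX':=[J]\times[1/\varepsilon]$. Let $\bbP_X$ give mass $1/2$ to $\circ$ and spread the rest uniformly over $\bbX'$. Take $Y\in\{0,1\}$, $\hat\rho\equiv1$, $\hat f_0\equiv0$ and $\F:=\{\varepsilon\one_{\bbX'},\one_{\bbX'}\}$. In every problem, $\rho^*(\circ)=2-\varepsilon$ and $f^*(\circ)=0$. At $(k,e)\in\bbX'$, set
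\[
\text{null:}\quad\rho^*=f^*=\varepsilon,\qquad\qquad\text{alternative }\xi\in[1/\varepsilon]^J:\quad\rho^*=f^*=\one\{e=\xi_k\}.
\]
Under the null $\E[HU]\le\varepsilon^2$, and under each alternative $HU=0$. In every case a member of $\F$ equals $f^*$ almost surely under $\bbQ$, so $\EQ(f)=\E_\bbQ(f-f^*)^2$. We may assume that $\hat f$ takes values in $[0,1]$ and vanishes at $\circ$, since enforcing this only reduces the risk. Then $0\le\EQ(\hat f)\le\bbQ_X(\bbX')=\varepsilon/2$.

Add an independent test point drawn from $\bbQ_X$. Let $\Omega$ be the event that the test point lies in $\bbX'$ and that all points in $\bbX'$, the test point included, have distinct indices $k$. For large $J$, this event has probability at least $\varepsilon/4$.

On $\Omega$, the joint law of the data and the test point is the same under the null as under the uniform mixture of the alternatives. Indeed, in both cases the coordinates $e$ are independent and uniform, and the source labels on $\bbX'$ are independent Bernoulli$(\varepsilon)$ variables, independent of the covariates. At the test point, $f^*$ equals $\varepsilon$ under the null and $1$ under every alternative. Since $(z-\varepsilon)^2+(z-1)^2\ge(1-\varepsilon)^2/2\ge1/8$ for all $z$, the expected excess risks under the null and under the mixture sum to at least $\varepsilon/32$.

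Some problem therefore has expected excess risk at least $\varepsilon/64$. As $\EQ(\hat f)\le\varepsilon/2$, on that problem $\Pr\{\EQ(\hat f)\ge\varepsilon/128\}\ge1/64$. \qed

\section{Proof of auxiliary lemmas for the proof of Theorem \ref{thm:upper}}\label{app:aux}

\subsection{Proof of Lemma \ref{lem:fit}}

\paragraph{The empirical margin.}
Let $\|g\|_m^2:=\bbP_m[wg^2]$. For all $g',g''$,
\[
\widehat L\Big(\frac{g'+g''}2\Big)=\frac{\widehat L(g')+\widehat L(g'')}2-\frac14\|g'-g''\|_m^2 .
\]
Put $\bar g:=(g_1+g_2)/2$. The definitions of $g_2$ and $g_1$ give $\widehat L(\bar g)\le\widehat L((g_1+g)/2)\le\widehat L(g)-\frac14\|g_1-g\|_m^2$. Since $a=(g_1+\bar g)/2$,
\begin{equation}\label{eq:emp}
\widehat L(a)=\frac{\widehat L(g_1)+\widehat L(\bar g)}2-\|a-g_1\|_m^2\le\widehat L(g)-\frac18\|g_1-g\|_m^2-\|a-g_1\|_m^2\le\widehat L(g)-\frac19\|a-g\|_m^2 .
\end{equation}
The last step uses $(x+y)^2\le9(x^2/8+y^2)$.

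\paragraph{Passing to the population.}
For $a'\in\mathcal A:=\{(3g'+g'')/4:g',g''\in\G\}$, define
\[
\zeta_{a'}:=w\big\{(Z-a')^2-(Z-g)^2+\tfrac19(a'-g)^2\big\}.
\]
The values $Z$, $g(X)$ and $a'(X)$ all lie in the interval $[-1-f_0(X),1-f_0(X)]$, which has length $2$. On this interval the expression in braces is a $5$-Lipschitz function of $a'(X)$, and it vanishes at $g(X)$. Hence $|\zeta_{a'}|\le10b$ and $\E\zeta_{a'}^2\le25b\|a'-g\|_w^2$.

Take a cover $\F_1,\dots,\F_N$ that attains $\comp_n(w,b)$ to within $b\eta$. Fixing a set $\F_c$ and a pattern for each of $g'$ and $g''$ covers $\mathcal A$ by $N':=N^2(K+1)^{2K}$ pieces. For a fixed pattern and a fixed covariate, $w[f-f_0]_\tau=[wf-wf_0]_{w\tau}$ is a $1$-Lipschitz function of $wf$. Likewise, $\zeta_{a'}$ is a $5$-Lipschitz function of $wa'$. By Lemma \ref{lem:contr} and the subadditivity of the supremum, the class of the $\zeta_{a'}$ from one piece has Rademacher complexity at most
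\[
5\max_c\Rad_m(w\F_c)\le35\max_c\Rad_n(w\F_c).
\]
Here we used $m\Rad_m\le n\Rad_n$, which follows from Jensen's inequality, and $n\le7m$.

Apply Lemma \ref{lem:peel} to each piece, with $\beta=25b$, $V=\|a'-g\|_w^2$, $\theta=1/90$ and $x=\ell+\log N'$. Since $\log(K+1)\le\ell$, we have $x\le2\log N+3K\ell$. With probability at least $1-e^{-\ell}$, therefore,
\[
(\bbP-\bbP_m)\zeta_a\le\tfrac1{90}\|a-g\|_w^2+C\{\comp_n(w,b)+b\omega\}.
\]
By \eqref{eq:emp}, $\bbP_m\zeta_a\le0$. Moreover, $\bbP\zeta_a=L(a)-L(g)+\frac19\|a-g\|_w^2$. The claim follows because $\frac19-\frac1{90}=\frac1{10}$. \qed

\subsection{Proof of Lemma \ref{lem:test}}

Condition on the first fold, which fixes $a$ and the cells. For $A=A_{jk}$, let $e_A:=\E[wa^2\one_A]$ and $\zeta_A:=\one_Awa(Z-a/4)$. Since $f_0+a/4\in[-1,1]$, we have $|Z-a/4|\le2$. Hence
\[
|\zeta_A|\le4b_j,\qquad\E\zeta_A^2\le4b_je_A,\qquad\E\zeta_A=\E[wau\one_A]-e_A/4 .
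\]
By Lemma \ref{lem:conc}(i), with probability at least $1-2K^2e^{-\ell}$, every cell satisfies
\[
|(\bbP'_m-\bbP)\zeta_A|\le\sqrt{8b_je_A\eta}+6b_j\eta\le e_A/8+22b_j\eta .
\]
On this event,
\begin{equation}\label{eq:cells}
\E[wau\one_A]\ge\frac{e_A}8\ \text{ if $A$ is accepted},\qquad\E[wau\one_A]\le\frac{3e_A}8+44b_j\eta\ \text{ if $A$ is rejected}.
\end{equation}

\paragraph{The margin.}
Let $R$ be the complement of the union of the accepted cells. Then
\[
L(v)-L(a)+\tfrac14\|v-a\|_w^2=\E\big[w\,(2au-\tfrac34a^2)\,\one_R\big].
\]
By \eqref{eq:cells}, a rejected cell $A_{jk}$ contributes at most $88b_j\eta$. Outside all cells we have $|a|\le\eta$, because $a=0$ on $W_0$ and $2^{1-K}\le\eta$. That region contributes at most $4b\eta$. Since $\sum_jb_j\le2b$, the total is at most $176bK\eta+4b\eta\le180b\omega$.

\paragraph{The distribution of $v$.}
Let $A=A_{jk}$ be accepted. The Cauchy--Schwarz inequality and \eqref{eq:cells} give $e_A\le64\E[wu^2\one_A]\le64b_j\E[u^2\one_A]$. The definition of the cell gives $e_A\ge\frac12b_j4^{1-k}\bbP_X(A)$. If $\bbP_X(A)>0$, it follows that on $A$,
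\[
v^2\le4^{2-k}\le512\,\E[u^2\mid A].
\]
Thus $v^2\le512\,\E[u^2\mid\mathcal S]$ almost surely, where $\mathcal S$ is the $\sigma$-field generated by the cells. Lemma \ref{lem:rearr}(ii) gives $T_{v^2}\le512\,T_{u^2}$. \qed

\subsection{Proof of Lemma \ref{lem:transfer}}

In this proof, write $H:=H_{w,\rho}$ and $T:=T_{u^2}$. Let $S:=\{\rho<\frac{39}{40}w\}$ be the set on which $w$ is too large. Since $1-\sqrt{39/40}\ge1/80$,
\begin{equation}\label{eq:S}
w\le6400\,H\quad\text{on }S .
\end{equation}

\paragraph{Choice of the pattern.}
For $j\in[K]$, let $s_j:=\bbP_X(S\cap W_j)$. Let $\tau_j$ be the smallest element of $\{2,1,\dots,2^{1-K}\}$ with $\tau_j^2\ge(u^2)^\downarrow(s_j)$. It exists because $|u|\le2$. Then $\bbP_X(|u|>\tau_j)\le s_j$ and $\tau_j^2\le4(u^2)^\downarrow(s_j)+\eta^2$. By Lemma \ref{lem:rearr}(i) and the monotonicity of $(u^2)^\downarrow$,
\[
\E[u^2\one\{|u|>\tau_j\}]\le T(s_j),\qquad s_j\tau_j^2\le4T(s_j)+s_j\eta^2 .
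\]
On $W_0$ we have $\tau=0$ and $wu^2\le2b\eta$. Summing over the sets $W_j$ gives
\[
\E[wu^2\one\{|u|>\tau\}]+\E[w\tau^2\one_S]\le5\sum_{j=1}^Kb_jT(s_j)+3b\eta .
\]
By \eqref{eq:S}, $H>t_j:=b_j/12800$ on $S\cap W_j$. The intervals $(t_j/2,t_j]$ are disjoint, so the layer-cake formula gives
\[
\rp H{u^2}=\int_0^\infty T\big(\bbP_X(H>t)\big)\,dt\ge\sum_{j=1}^K\frac{t_j}2\,T(s_j).
\]
Therefore
\begin{equation}\label{eq:pattern}
\E[wu^2\one\{|u|>\tau\}]+\E[w\tau^2\one_S]\lesssim\rp H{u^2}+b\eta .
\end{equation}

\paragraph{The cost of clipping.}
Fix $f\in\F$, and let $g=[f-f_0]_\tau$. Where $|u|\le\tau$, projection onto $[-\tau,\tau]$ does not increase the distance to $u$, so $(u-g)^2\le(f-f^*)^2$. Elsewhere $g$ lies between $0$ and $f-f_0$, so $(u-g)^2\le\max\{u^2,(f-f^*)^2\}$. With $\rho\le2H+2w$, this yields
\begin{equation}\label{eq:clip}
\E\big[\rho\{(u-g)^2-(f-f^*)^2\}\big]\le2\E[Hu^2]+2\E[wu^2\one\{|u|>\tau\}].
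\end{equation}

\paragraph{Changing the weight.}
Put $r:=u-v$ and $h:=g-v$, so that $D:=(u-v)^2-(u-g)^2=2rh-h^2$. Consider
\[
\Xi:=\rho D-w\big(D+\tfrac1{20}h^2\big)=2(\rho-w)\,rh-\big(\rho-\tfrac{19}{20}w\big)h^2 .
\]
Where $\rho=w=0$, we have $\Xi=0$. At all other points outside $S$, we have $\rho-\frac{19}{20}w\ge(\rho+w)/79>0$. Maximizing over $h$ and using $(\rho-w)^2\le2H(\rho+w)$ gives
\[
\Xi\le\frac{79(\rho-w)^2r^2}{\rho+w}\le158\,Hr^2\quad\text{outside }S .
\]
On $S$ we have $|\rho-w|\le w$ and $h^2\le2v^2+2\tau^2$. By \eqref{eq:S},
\[
\Xi\le w(r^2+2h^2)\le6400\,H(r^2+4v^2)+4w\tau^2\quad\text{on }S .
\]
Since $r^2\le2u^2+2v^2$ and $\E[wD]=L(v)-L(g)$, taking expectations gives
\[
\E[\rho D]\le L(v)-L(g)+\tfrac1{20}\|v-g\|_w^2+C\,\E[H(u^2+v^2)]+4\,\E[w\tau^2\one_S].
\]
Add \eqref{eq:clip}, and then apply \eqref{eq:pattern} and $\E[Hu^2]\le\rp H{u^2}$. \qed

\end{document}
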